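# How Much Privacy Loss Fits in a Quantized Model? Horizon-Free Accounting for RQP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained for small devices often keep their weights on a finite grid. RQP-SGD, due to Feng and Venkitasubramaniam, makes each update on such a grid purely differentially private and adds up the budgets of all updates. We ask how much of this privacy loss a model with only $N$ possible values can retain. Suppose the update rule is $\epsilon_0$-DP and does not change with time. We show that the worst case over all training lengths of the final model's privacy parameter is

$$\epsilon\approx\epsilon_0\big(N^2+N\log(1/\delta)\big).$$

The upper bound needs no convexity, smoothness or mixing. It is matched by RQP-SGD on convex losses up to a factor $N^{o(1)}$, and up to a constant both in total variation and for small $\delta$. With randomized projection the guarantee is pure, and it depends only logarithmically on the amount of randomization.

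## 1 Introduction

Learning on edge devices has to economize on memory while protecting the data those devices collect. Quantized weights address the first need, and noisy training in the style of DP-SGD [2] addresses the second. RQP-SGD [1] joins the two. It takes a noisy gradient step, rounds each of $d$ weights to $b$ bits, and keeps each rounded value with probability $q$, moving it to another level otherwise. The privacy analysis in [1] composes over the $T$ updates, so its budget grows linearly in $T$.

However, the algorithm releases only its last iterate. Between updates it remembers one of $N=2^{bd}$ values, and its update rule does not depend on the iteration number. This suggests a question: **does the size of the grid cap the privacy loss, however long training runs, and at what level?**

Standard arguments do not settle this. Rounding is not a contraction. Randomized projection does erase the past, but at a rate that vanishes as $q\to1$, which is the direction favored by accuracy. Stationary distributions are known to leak $O(N\epsilon_0)$, but a run of finite length can leak much more, as we will see.

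**Main Contribution.** Let $\epsilon_0$ be the pure budget of one update and $\alpha$ a lower bound on the transition probabilities. Put $L=\log(e/\max\{\delta,\alpha\})$.

- For every time-homogeneous algorithm with $N$ states and every $T$, the outputs on adjacent datasets are within $O(N^2\epsilon_0)$ in total variation.
- We prove the multiplicative guarantee that differential privacy requires, with $\epsilon=C^k(N^2L^{1/k}+NL)\epsilon_0$ for every integer $k\ge1$. For RQP-SGD this includes $\delta=0$.
- We show that scalar RQP-SGD on hinge-type losses can have total variation $\Omega(N^2\epsilon_0)$ and can require $\epsilon=\Omega((N^2+NL)\epsilon_0)$. In particular, as $q\to1$ its worst-case pure privacy loss is $\Theta\big(2^b\epsilon_0\log\frac1{1-q}\big)$.

### 1.1 Related Work

Composition [3] accounts for the whole trajectory. Last-iterate bounds that do not grow with $T$ typically use contraction of the gradient step [4, 5, 6] or a mixing coefficient [7, 8]. For general losses and real-valued weights, the last iterate can reveal as much as the trajectory [9].

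For finite chains, Hellman and Cover [10] and O'Cinneide [11] bound the relative change of the stationary distribution by $e^{O(N\epsilon_0)}$; see also [12]. Cover, Freedman and Hellman [13] observed that a finite-state test can gain from a known sample size. The survey [14] defines its risk so as to exclude this effect. Finite-time perturbation bounds usually involve a mixing rate [15] or grow with the horizon [16]. We know of no earlier multiplicative bound that avoids both. Time homogeneity is necessary, because a time-varying rule with a few states can distinguish two coins with vanishing error [17].

Two ideas in our proof have classical sources. The future of a passage time is determined by one of $N$ states, a fact exploited by Aldous and Shepp [18]. Obtaining a second derivative from two Lipschitz convolution factors goes back to Gleason [19].

## 2 Preliminary

**Differential Privacy.** Datasets are adjacent if they differ in one record. An algorithm is $(\epsilon,\delta)$-DP if $p\le e^\epsilon p'+\delta$ whenever $p,p'$ are the probabilities of one output event on adjacent datasets. Transition matrices $P,P'$ are *$\epsilon_0$-close* if

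$$e^{-\epsilon_0}P(x,y)\le P'(x,y)\le e^{\epsilon_0}P(x,y)\qquad\text{for all }x,y.$$

An update is $\epsilon_0$-DP exactly when adjacent datasets give $\epsilon_0$-close matrices. Throughout, $C$ and $c$ denote positive absolute constants that may change between lines.

**RQP-SGD as a Markov Chain.** The levels are $Q_i=-M+ih$ for $0\le i<2^b$, where $h=2M/(2^b-1)$. Starting from a fixed grid point, each update draws $m$ of the $n$ records with replacement and sets

$$w_{t+1}=\mathrm{Proj}^R\Big(w_t-\frac\eta m\Big[\sum_{j=1}^m\nabla l(w_t;z_j)+G_t\Big]\Big),\qquad G_t\sim\mathcal N(0,\sigma^2I_d).$$

Independently in each coordinate, $\mathrm{Proj}^R$ returns the nearest level with probability $q\in[2^{-b},1)$ and a uniformly random other level otherwise. The iterates form a time-homogeneous chain on $N=2^{bd}$ states. All its transition probabilities are at least

$$\alpha=\Big(\frac{1-q}{2^b-1}\Big)^d.$$

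Suppose changing one record of a batch changes transition probabilities by a factor of at most $e^{\epsilon_1}$. This always holds with $\epsilon_1=\log(1/\alpha)$. Switching datasets one batch position at a time then gives $\epsilon_0\le m(e^{\epsilon_1}-1)/n$. Our results accept any valid $\epsilon_0$ and do not rely on the per-update calculation of [1].

**Change of Measure.** If a probability measure $\mathbb Q$ has density at most $e^{\ell}$ with respect to $\mathbb P$, Jensen's inequality gives

$$\mathbb E_{\mathbb Q}Y\le\ell+\log\mathbb E_{\mathbb P}e^Y.\tag{1}$$

## 3 Method

**Problem Setting.** Let $P,P'$ be $\epsilon_0$-close transition matrices on $N$ states, with all entries at least $\alpha\ge0$. Run both for $T\ge1$ steps from the same state. Let $p,p'$ be the probabilities of ending in a nonempty set $\mathcal O$. We seek bounds that hold for all $T$ and $\mathcal O$.

### 3.1 Privacy of the Last Iterate

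**Theorem 1.** *There is an absolute constant $C$ such that:*

*(a) $|p-p'|\le CN^2\epsilon_0$.*

*(b) Let $\delta\in[0,1]$ with $\max\{\delta,\alpha\}>0$, and let $L=\log(e/\max\{\delta,\alpha\})$. For every integer $k\ge1$,*

$$p+\delta\le e^{\epsilon}(p'+\delta),\qquad \epsilon=C^k\big(N^2L^{1/k}+NL\big)\epsilon_0 .$$

*In particular, for any loss and any $T$, the output of RQP-SGD is $(\epsilon,\delta)$-DP whenever $\delta=0$ or $\epsilon\le\log2$.*

**Proof.** We perturb one row at a time. The main work is the following statement.

**Proposition 1.** *Let $P$ have positive entries and fix a state $x$. Let $|\gamma|\le1$ and $\sum_yP(x,y)\gamma(y)=0$. Replace row $x$ by $P(x,y)(1+\theta\gamma(y))$, and let $\dot p$ be the derivative of $p$ at $\theta=0$. Then for every integer $k\ge1$,*

$$|\dot p|\le C^k f_k(p),\qquad f_k(p)=p\big(N\log^{1/k}(e/p)+\log(e/p)\big).$$

We first deduce the theorem. If some entries vanish, mix both matrices with a small multiple of the uniform matrix and pass to the limit. Otherwise set $P_\theta(x,y)\propto P(x,y)^{1-\theta}P'(x,y)^\theta$ for $\theta\in[0,1]$.

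The row normalizers are at most 1, so all entries of $P_\theta$ are at least $\alpha$, and hence $p_\theta\ge\alpha$. Also $|\partial_\theta\log P_\theta(x,y)|\le2\epsilon_0$. Summing Proposition 1 over the rows gives

$$|\partial_\theta p_\theta|\le2\epsilon_0NC^kf_k(p_\theta).$$

The function $f_k$ is increasing on $(0,1]$, so $k=1$ gives (a). Treating $p_\theta\ge\delta$ and $p_\theta<\delta$ separately gives $f_k(p_\theta)\le(NL^{1/k}+L)(p_\theta+\delta)$. Integrating $\partial_\theta\log(p_\theta+\delta)$ proves (b).

It remains to prove Proposition 1. Row $x$ controls the lengths of the excursions from $x$, so we study functions of time under shifts by these lengths. A large derivative would persist and force a large change in such a function. With only $N$ states, small steps cannot produce that change, so rare excursions must carry much of the derivative. Repeating the argument leaves so few excursions that (1) suffices.

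**Step 1: Smoothing.** Let $\xi\ge1$ be the return time to $x$. For $g:\mathbb N\to[-1,1]$ and bounded $u:\mathbb Z\to\mathbb R$, define

$$A_gu(t)=\mathbb E\big[g(\xi)\,(u(t-\xi)-u(t))\big],\qquad A=A_1.$$

These operators are convolutions, so they commute. For $|\theta|\le1$ and $\tau>0$,

$$e^{\tau A+\theta\tau A_g}u(t)=\mathbb E\,u(t-W),$$

where $W$ is the sum of the points $\xi_i$ of a Poisson process on $\mathbb N$ with intensity $\tau(1+\theta g(j))\Pr(\xi=j)$. Its likelihood ratio with respect to $\theta=0$ is

$$e^{-\theta\tau\mathbb Eg(\xi)}\prod_i(1+\theta g(\xi_i)).\tag{2}$$

The operator $K_\tau=(I-\tau A)^{-1}=\int_0^\infty e^{-y}e^{y\tau A}dy$ is also an averaging operator.

Fix $\ell\ge1$, and put $\zeta=e^{-\ell}$ and $J=2\lceil\ell\rceil$. With independent Gamma$(J,1)$ variables $\Gamma_{ij}$, let

$$Z=\sum_{i\ge0}4^{-i}\sum_{j=1}^{2^i}\Big(1+\frac{\Gamma_{ij}}J\Big),\qquad \Lambda_\tau=\mathbb E\,e^{\tau ZA}.$$

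Then $Z\ge2$, $\mathbb EZ=4$, and

$$\Lambda_\tau=e^{\tau A}\,K_{\tau/J}^J\,\Lambda_{\tau/4}^2.\tag{3}$$

Fix $\tau_0<\infty$. For $V\in(0,\infty]$, let $D(V)$ be the least constant such that

$$\tau|A_g\Lambda_\tau v|\le D(V)\,\Lambda_\tau v$$

holds pointwise for all $\tau\le\tau_0$, all $v:\mathbb Z\to[\zeta,1]$, and all $|g|\le1$ with $\tau\Pr(g(\xi)\ne0)\le V$. It is finite, being at most $\tau_0/\zeta$. Put $D=\max\{D(\infty),N\}$.

**Lemma 1.** *Let $\tau\le\tau_0$, $|g|\le1$ and $|R|\le u\le1$.*

*(i) $D(V)\le2(\sqrt{V\ell}+\ell)$.*

*(ii) If $\tau\Pr(g(\xi)\neq0)\le V$, then $\tau|A_g\Lambda_\tau R|\le4D(V)(\Lambda_\tau u+\zeta)$.*

*(iii) $\tau|A\Lambda_\tau R|\le C\ell\,(\Lambda_\tau u+\zeta)$.*

*(iv) $\tau|A_g\Lambda_\tau u|\le CD\sqrt{\Lambda_\tau u}$.*

*Proof.* (i) By (3), $\Lambda_\tau v=e^{\tau A}v'$ with $v'\in[\zeta,1]$. By (2), the ratio $\tau A_g\Lambda_\tau v/\Lambda_\tau v$ is the mean of $S=\sum_ig(\xi_i)-\tau\mathbb Eg(\xi)$ under a measure of density at most $e^\ell$. For $0<a\le1$ we have $\log\mathbb Ee^{\pm aS}\le a^2V$. Apply (1) with $a=\min\{1,\sqrt{\ell/V}\}$.

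(ii) Apply the definition of $D(V)$ to $\zeta+(1-\zeta)R_+$ and $\zeta+(1-\zeta)R_-$, and subtract. Here $A_g$ annihilates constants and $\zeta\le1/2$.

(iii) Write $K=K_{\tau/J}$, so that $\tau AK^J=J(K^J-K^{J-1})$. Let $v\in[\zeta,1]$ and $\Gamma\sim$ Gamma$(J,1)$. Comparing Gamma densities shows that $K^{J-1}v/K^Jv$ is the mean of $(J-1)/\Gamma$ under a measure of density at most $e^\ell$. For $j=J/2$ we have $\mathbb E\Gamma^{-j}\le j^{-j}$, so this mean is at most

$$(J-1)\big(e^\ell\,\mathbb E\Gamma^{-j}\big)^{1/j}\le2e.$$

By (3), $\tau|A\Lambda_\tau v|\le C\ell\Lambda_\tau v$. Now argue as in (ii).

(iv) Fix $t$ and let $F(\theta)=e^{\theta\tau A_g}\Lambda_\tau u(t)$. By (3), $F\ge0$ on $[-1,1]$. By (ii), $\tau A_g\Lambda_{\tau/4}$ has norm at most $CD$ on bounded functions. Using both factors $\Lambda_{\tau/4}$ in (3) gives $|F''|\le CD^2$. Hence $|F'(0)|\le F(0)/\theta+CD^2\theta$ for $0<\theta\le1$. Take $\theta=\sqrt{F(0)}/D$, or let $\theta\to0$ if $F(0)=0$. ∎

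**Step 2: Flattening.** This is the only step that uses the number of states. We modify a slowly varying function, at a cost proportional to $N$, so that its small increments disappear.

**Lemma 2.** *Let $0<\beta\le1$ and $u:\mathbb Z\to(0,1]$, and write $r_t(j)=u(t-j)/u(t)$. Suppose that for all $t$ and all sets $S$ with $\Pr(\xi\in S)\le\beta$,*

$$\mathbb E|r_t(\xi)-1|\le\lambda,\qquad \mathbb E\big[|r_t(\xi)-1|;\ \xi\in S\big]\le\kappa.$$

*Suppose also that $s=2\lambda/\beta\in(0,1/8]$. Then there exist $g_0:\mathbb N\to[0,1]$ with $\Pr(g_0(\xi)\ne1)\le\beta$, an averaging convolution $B$, and a function $\tilde u$ such that:*

*(i) $|Bu-u|\le su$;*

*(ii) $e^{-18Ns}Bu\le\tilde u\le Bu$;*

*(iii) whenever $|g|\le g_0$, we can write $A_g\tilde u=A_{g_0}R+R'$ with $|R|\le\tilde u$ and $|R'|\le2\kappa\tilde u$.*

*Proof.* Choose integers $1\le H\le H'$ with

$$\Pr(\xi>H)<\beta\le\Pr(\xi\ge H),\qquad \Pr(\xi>H')<\beta/2\le\Pr(\xi\ge H').$$

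Define

$$g_0(j)=\min\{1,H/j\}\,\mathbf 1\{j\le H'\},\qquad \bar\xi=\mathbb E[\xi g_0(\xi)],\qquad Bu(t)=\mathbb E[\xi g_0(\xi)u(t-\xi)]/\bar\xi.$$

We have $jg_0(j)\le H$ and $\bar\xi\ge H\Pr(H\le\xi\le H')\ge H\beta/2$. So the kernel of $B$ has density at most $2/\beta$ with respect to the law of $\xi$. This gives (i).

*Few values in a window.* Fix an integer $a$ and let $I_a=[a-H',a)\cap\mathbb Z$. Let $\xi_y$ be the hitting time of $x$ from $y$, with $\xi_x=0$. Let $m_y$ be a median of $\log u(a-H'-\xi_y)$. We claim that

$$\min_y|\log u(t)-m_y|\le8s\qquad\text{for all }t\in I_a.\tag{4}$$

Run the chain from $x$, and let $0=S_0<S_1<\cdots$ be its visits to $x$. Put $t_0=t-(a-H')<H'$, and let $\nu$ be the first index with $S_\nu\ge t_0$. One excursion of length at least $H'$ suffices, so $\mathbb E\nu\le2/\beta$. Therefore

$$\mathbb E\sum_{i<\nu}\Big|\frac{u(t-S_{i+1})}{u(t-S_i)}-1\Big|\le\lambda\,\mathbb E\nu\le s.$$

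With probability at least $3/4$ the sum is at most $4s\le1/2$. On that event, $|\log u(t-S_\nu)-\log u(t)|\le8s$.

Given that the chain is at $y$ at time $t_0$, the variable $t-S_\nu$ has the law of $a-H'-\xi_y$. For some $y$, the conditional probability of the last inequality is at least $3/4$. The median $m_y$ then satisfies (4).

*Removing small increments.* Let $\psi_a(z)$ be the Lebesgue measure of $(-\infty,z]\cap\bigcup_y[m_y-9s,m_y+9s]$, and put

$$u_a=u\,e^{-\psi_a(\log u)}.$$

Then $e^{-18Ns}u\le u_a\le u$. The map $z\mapsto z-\psi_a(z)$ is nondecreasing and 1-Lipschitz, so $u_a(t-j)/u_a(t)$ lies between $1$ and $r_t(j)$.

For $t\in I_a$, (4) shows that this ratio equals 1 unless $|\log r_t(j)|>s$. The exceptional $j$ satisfy $|r_t(j)-1|\ge s/2$, so they have probability at most $2\lambda/s=\beta$. Hence

$$|A_gu_a|\le\kappa u_a\quad\text{on }I_a,\qquad\text{for all }|g|\le1.\tag{5}$$

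*Joining the windows.* Let $\chi_a$ be multiplication by $\mathbf 1\{t\ge a\}$, and put $C_g^a=\chi_aA_g-A_g\chi_a$. Explicitly,

$$C_g^af(t)=\mathbb E\big[g(\xi)\,\mathbf 1\{t-\xi<a\le t\}\,f(t-\xi)\big].$$

If $|g|\le g_0$, this reads $f$ only on $I_a$, and $|C_g^af|\le C_{g_0}^a|f|$. Moreover $\sum_aC^a_{g_0}=\bar\xi B$, and the sum is finite at each $t$. Thus

$$\tilde u=\bar\xi^{-1}\sum_aC_{g_0}^au_a$$

satisfies (ii). Since $A_g$ and $A_{g_0}$ commute, expanding both sides verifies the identity

$$A_gC_{g_0}^a-C_{g_0}^aA_g=A_{g_0}C_g^a-C_g^aA_{g_0}.$$

So $A_g\tilde u=A_{g_0}R+R'$, where

$$R=\bar\xi^{-1}\sum_aC_g^au_a,\qquad R'=\bar\xi^{-1}\sum_a\big(C_{g_0}^aA_gu_a-C_g^aA_{g_0}u_a\big).$$

Clearly $|R|\le\tilde u$, and (5) gives $|R'|\le2\kappa\tilde u$. ∎

**Step 3: Passing to Rarer Excursions.**

**Lemma 3.** *Let $V_0\in(0,\infty]$, $V\in(0,\infty)$ and $Q=\min\{D^2,V_0+\ell\}$. For an absolute constant $C_0\ge2$,*

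$$D(V_0)\le C_0\Big(D(V)+\ell+\frac{D^2}V+\sqrt{\frac{NDQ}V}\Big).$$

*Proof.* We may assume $V\ge64D$, since otherwise the term $D^2/V$ suffices. Take $\tau,v,g$ admissible for $D(V_0)$. By translation and a change of sign, it is enough to bound

$$\Delta=\tau A_g\Lambda_\tau v(0)/\Lambda_\tau v(0)$$

from above. If $\tau\le V$, then $\Delta\le D(V)$. So assume $\tau>V$.

Write $\Lambda'=\Lambda_{\tau/4}$ and $u=\Lambda'K_{\tau/J}^Jv$. Then $u\in[\zeta,1]$ and $\Lambda_\tau v=e^{\tau A}\Lambda'u$. Use the definition of $D(\cdot)$ at scale $\tau/4$, with multipliers $\mathrm{sign}(r_t-1)$ and $\mathrm{sign}(r_t-1)\mathbf 1_S$. This shows that Lemma 2 applies with

$$\beta=V/\tau,\qquad\lambda=4D/\tau,\qquad\kappa=4D(V)/\tau,\qquad s=8D/V.$$

Let $\bar g=gg_0$ and $E_\theta=e^{\tau A+\theta\tau A_{\bar g}}$. For $0\le\theta\le1/2$, define

$$\Phi(\theta)=\zeta+E_\theta\Lambda'Bu(0),\qquad \tilde\Phi(\theta)=\zeta+E_\theta\Lambda'\tilde u(0),\qquad\phi=\log\Phi.$$

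We establish three facts about $\phi$.

*Total growth.* By Lemma 2(iii),

$$\tilde\Phi'=\tau E_\theta\Lambda'\big(AR-A_{1-g_0}R+R'\big)(0).$$

Lemma 1(ii) and (iii) give $\tilde\Phi'\le C(\ell+D(V))\tilde\Phi$. Since $\tilde\Phi\le\Phi\le e^{18Ns}\tilde\Phi$,

$$\phi(\theta)-\phi(0)\le144ND/V+C\theta\,(\ell+D(V)).\tag{6}$$

*Initial slope.* We have

$$\Phi'(0)=\tau A_g\Lambda_\tau v(0)-\tau A_{g(1-g_0)}\Lambda_\tau v(0)+\tau e^{\tau A}A_{\bar g}\Lambda'(Bu-u)(0).$$

The second term is at most $D(V)\Lambda_\tau v(0)$ in absolute value. By Lemma 2(i), Lemma 1(ii) and $u\ge\zeta$, the third is at most $32Ds\,\Lambda_\tau v(0)$ in absolute value. Also $\Phi(0)\le3\Lambda_\tau v(0)$. Hence

$$\Delta\le3\max\{\phi'(0),0\}+D(V)+256D^2/V.\tag{7}$$

*Persistence of the slope.* We claim that $\phi''\ge-CQ$.

First, $\tau|A_{\bar g}u|\le4Du$ gives $|\Phi'|\le4D\Phi$. Applying Lemma 1(ii) to $R=\tau A_{\bar g}u/(4D)$ gives $|\Phi''|\le CD^2\Phi$. Thus $\phi''\ge-CD^2$.

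Second, $\Phi(\theta)=\mathbb E_\theta f(-W)$ with $f=\zeta+\Lambda'Bu\in[\zeta,2]$. Let $\mathbb Q$ be the Poisson law at parameter $\theta$, reweighted by $f(-W)$. Differentiating with (2) shows that $\phi''$ is a variance minus

$$\mathbb E_{\mathbb Q}\sum_i\frac{\bar g(\xi_i)^2}{(1+\theta\bar g(\xi_i))^2}\le4\,\mathbb E_{\mathbb Q}\#\{i:\bar g(\xi_i)\ne0\}.$$

Before reweighting, this count is Poisson with mean at most $3V_0/2$. The density of $\mathbb Q$ is at most $2e^\ell$. By (1), $\phi''\ge-C(V_0+\ell)$, which proves the claim.

Combining the claim with (6) gives

$$\phi'(0)\le C\Big(\ell+D(V)+\frac{ND}{V\theta}+Q\theta\Big).$$

Take $\theta=\min\{1/2,\sqrt{ND/(VQ)}\}$, use $N\le D$, and insert the result into (7). ∎

**Step 4: Iteration.** We show that

$$D\le C^k(N\ell^{1/k}+\ell).\tag{8}$$

Let $\Omega=16C_0^2$. We may assume $D=D(\infty)$ and $D\ge\Omega^k\ell$, since otherwise (8) holds. Put $\varrho=\Omega\ell^{1/k}$, $V_0=\infty$, and $V_i=D^2/\varrho^i$ for $1\le i\le k$. Then

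$$V_i\ge V_k=D^2/(\Omega^k\ell)\ge\ell.$$

In Lemma 3 for the pair $(V_i,V_{i+1})$ we therefore have $Q\le2\varrho V_{i+1}$. Writing $x_i=D(V_i)/D$, we obtain

$$x_i\le C_0(x_{i+1}+\omega),\qquad \omega=2\Omega^k\ell/D+\sqrt{2N\varrho/D}.$$

Lemma 1(i) gives $x_k\le2\Omega^{-k/2}+\omega$. Consequently

$$1=x_0\le2\cdot4^{-k}+3C_0^k\omega,$$

so $\omega\ge1/(6C_0^k)$. One of the two terms of $\omega$ is at least half of this, and either case gives (8). The bound does not depend on $\tau_0$, so from now on we take $\tau_0=\infty$.

**Step 5: Back to the Chain.** Suppose first that the chain starts at $x$. Let $v(t)=\Pr_x(X_t\in\mathcal O,\ \xi>t)$ for $t\ge0$, and $v(t)=0$ for $t<0$. Let $U=\sum_{j\ge0}(I+A)^j$, which is a finite sum at each point on such functions. Decomposing at the last visit to $x$ gives $p=Uv(T)$.

Each excursion uses row $x$ exactly once. Thus $|\dot v|\le v$ and $\dot A=A_g$, where $g(\xi)=\mathbb E[\gamma(X_1)\mid\xi]$. It follows that

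$$|\dot p|\le p+|A_gU^2v(T)|.\tag{9}$$

Put $v_\tau=\tau K_\tau v$ and $a_\tau=\Lambda_\tau v_\tau(T)$. Since $v\le-A\mathbf 1_{[0,\infty)}$,

$$0\le v_\tau\le(I-K_\tau)\mathbf 1_{[0,\infty)}\le1.$$

Hence $a_\tau\le\Pr(W\le T<W+W')$, where $W,W'$ are independent shifts drawn from the kernels of $\Lambda_\tau,K_\tau$. Together they contain $5\tau$ excursions on average. Let $\Psi=\mathbb E\min\{1,\xi/(T+1)\}$. By subadditivity, $\Pr(W+W'>T)\le5\tau\Psi$. Since $Z\ge2$, we also have $\Pr(W\le T)\le e\,\mathbb Ee^{-W/(T+1)}\le e^{1-\tau\Psi}$. Therefore

$$a_\tau\le\min\{5\tau\Psi,\ e^{1-\tau\Psi}\}.\tag{10}$$

Next, $\Lambda_\tau K_\tau=\mathbb Ee^{\tau Z'A}$ with $Z'\ge2$ and $\mathbb EZ'=5$. Use $\int_0^\infty e^{yA}dy=U$, $\int_0^\infty ye^{yA}dy=U^2$ and $\mathbb E[Z'^{-2}]\ge1/25$. These give

$$\int_0^\infty a_\tau\frac{d\tau}\tau\le p,\qquad |A_gU^2v(T)|\le25\int_0^\infty\tau|A_g\Lambda_\tau v_\tau(T)|\,\frac{d\tau}\tau .$$

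On the range $\zeta^2\le\tau\Psi\le\zeta^{-2}$, Lemma 1(ii) bounds the last integral by $4D(p+4\zeta\ell)$. Outside that range, Lemma 1(iv) and (10) bound it by $CD\zeta$. By (9),

$$|\dot p|\le CD\,(p+\zeta\ell).$$

For a general starting state, condition on the first visit to $x$. Nothing before that visit depends on row $x$, so the same inequality holds. Finally choose $\ell=2\log(e/p)$, which gives $\zeta\ell\le p$, and apply (8). This proves Proposition 1 and Theorem 1. ∎

### 3.2 Leakage of RQP-SGD

Both terms of Theorem 1 occur for RQP-SGD itself, with convex Lipschitz losses as in [1]. Take $d=m=1$, so $N=2^b$. Records are bits, and $n$ is a multiple of 6. We fix $n/2$ records to one and $n/3$ to zero, and treat the remaining $n/6$ as the private dataset.

The fraction $z$ of ones then lies in $[1/2,2/3]$. The transition matrix has the form $zP_1+(1-z)P_0$, so every update is $\epsilon_0$-DP with $\epsilon_0=3/n$.

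**Theorem 2.** *Let $N=2^b$ be sufficiently large, $n\ge N^2$, $0<1-q\le e^{-N}$ and $0\le\delta\le n^{-2}$. Let $L$ be as in Theorem 1. Each of the following holds for some convex Lipschitz loss, starting level, $\sigma>0$ and $T$.*

*(a) The outputs on some pair of adjacent datasets have total variation distance at least $cN^2\epsilon_0$.*

*(b) If the output is $(\epsilon,\delta)$-DP, then $\epsilon\ge c(N^2+NL)\epsilon_0$.*

**Proof.** The final weight will record how often the iterate was clipped at the top level. Let $K=N/2$. For a stride $\nu\in\{1,2\}$ and a record $y\in\{0,1\}$, take

$$l(w;y)=\frac h\eta\big(\nu(M-w)+(1-y)K\max\{w,0\}\big).$$

Without Gaussian noise or projection randomness, the level index moves by

$$x\mapsto\min\big\{x+\nu-(1-y)K\,\mathbf 1\{x\ge K\},\ 2K-1\big\}.$$

Call this the ideal chain, and start it at $K$. Choose $\sigma$ so that $\Pr(|\eta G_t|\ge h/2)\le1-q$. Then RQP-SGD follows the ideal chain for $T$ steps except with probability $2T(1-q)$.

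*Stride 1.* Call a step a *clip* if the minimum truncates it. The index at time $T$ is congruent, modulo $K$, to $T$ minus the number of clips.

Split the run into laps between visits to $K$. The laps are independent. A lap with $Y$ clips has length $K+Y$, and $\Pr(Y\ge i)=z^{K-1+i}$ for $i\ge1$. Hence

$$\mathbb EY=z^K/(1-z),\qquad \mathbb EY^2\le5\,\mathbb EY.$$

Compare $z=1/2$ with $z=1/2+j/n$, where $j=\lceil1000n/K^2\rceil$. Let $\mu<\mu'$ be the two values of $\mathbb EY$. For large $K$ we have $1+2000/K\le\mu'/\mu\le2$. Set

$$r=\Big\lceil\frac K{2(\mu'-\mu)}\Big\rceil,\qquad T=rK.$$

Then $r\mu'\le K^2/1000$ and $T\le K^32^K$.

Let $\Sigma$ be the number of clips in the first $r$ laps. Its two means differ by $K/2+o(1)$, and both variances are at most $K^2/200$. By Chebyshev's inequality, $\Sigma$ is within $K/5$ of its mean with probability at least $7/8$.

On that event $\Sigma\le K^2$, so the first $r-K$ laps end by time $T$. No lap after the $r$-th begins before time $T$. The last $K$ of the $r$ laps contain a clip with probability at most $K(2/3)^K$. Apart from this exception, the final index is congruent to $-\Sigma$.

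The two final indices therefore lie in disjoint arcs modulo $K$, each with probability at least $7/8-o(1)$. Since $T(1-q)=o(1)$, the actual outputs are at total variation distance at least $1/2$. The two datasets are joined by $j=O(n/N^2)$ adjacent pairs, so the triangle inequality gives (a).

*Stride 2.* Now the index is even until the first clip and odd ever after. A lap without a clip takes $K/2$ steps, and a clip occurs instead if all $K/2$ sampled records are ones. At time $T=rK/2$, the ideal index is thus even with probability

$$\pi(z)=(1-z^{K/2})^r.$$

Put $\bar\delta=\max\{\delta,1-q\}$, and choose the least $r$ with $\pi(1/2)\le\bar\delta^{1/4}$. Then $\pi(1/2)\ge\bar\delta^{1/4}/2$ and $r\le2^{K/2}\log\frac1{1-q}$. Since $1-q\le e^{-2K}$, for large $K$ we get $2T(1-q)\le\bar\delta^{1/2}$.

Let $j=\lceil n/N\rceil$. Then $(1+2j/n)^{K/2}\ge3/2$, and Bernoulli's inequality gives

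$$\pi(1/2+j/n)\le\pi(1/2)^{3/2}\le\bar\delta^{3/8}.$$

Apply $(\epsilon,\delta)$-DP along $j$ adjacent pairs, noting that $j\delta\le\bar\delta^{1/2}$. This yields

$$\tfrac12\bar\delta^{1/4}-\bar\delta^{1/2}\le e^{j\epsilon}\big(\bar\delta^{3/8}+2\bar\delta^{1/2}\big).$$

Since $\bar\delta\le N^{-4}$, for large $N$ it follows that $j\epsilon\ge\frac1{16}\log(1/\bar\delta)$. Also $L\le\log(1/\bar\delta)+\log(eN)\le2\log(1/\bar\delta)$. Hence $\epsilon\ge cNL/n$.

Finally, $(\epsilon,\delta)$-DP bounds total variation by $\epsilon+\delta$, so stride 1 forces $\epsilon\ge cN^2/n$. The stride with the larger bound proves (b). ∎

**Upper vs Lower Bound.** In total variation the two theorems match up to a constant. For the privacy parameter there are two ranges.

- If $L\ge N^{1+a}$ for a fixed $a>0$, take $k=\lceil1+1/a\rceil$. Then $N^2L^{1/k}\le NL$, and both bounds have order $NL\epsilon_0$. This covers pure DP as $q\to1$.
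- If $L\le N^2$, take $k=1+\lfloor\sqrt{\log L}\rfloor$. The bounds then differ by a factor $e^{O(1+\sqrt{\log L})}=N^{o(1)}$. We have not removed this factor.

**Finite Memory vs Composition and Mixing.** Basic composition gives $T\epsilon_0$, and advanced composition gives about $\epsilon_0\sqrt{T\log(1/\delta)}$. At fixed $\delta$, Theorem 1 shows that the final model never costs more than $O(N^4)$ steps of advanced composition.

The minorization supplied by randomized projection has mass $N\alpha$, which is proportional to $(1-q)^d$. Bounds based on it grow polynomially in $1/(1-q)$. Our pure bound grows only as $\log\frac1{1-q}$, and for $\delta>0$ our bound stays finite at $q=1$.

Theorem 2(a) also shows that the stationary bound $O(N\epsilon_0)$ is not a valid guarantee for a finite run. It can be too small by a factor of order $N$.

## 4 Conclusion

A time-homogeneous private algorithm with $N$ states retains a bounded amount of privacy loss. In the worst case this is about $N^2+N\log(1/\delta)$ updates' worth. For RQP-SGD, randomized projection caps the logarithm at $d\log\frac{2^b-1}{1-q}$ and makes the guarantee pure.

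The result is structural rather than a practical accountant. The constants are not optimized, $N$ is exponential in the number of stored bits, and the lower bounds use exponentially long runs. Two questions remain. First, does $O(N^2+NL)\epsilon_0$ hold without the subpolynomial factor? Second, what is the exact order when $1-q$ is much larger than $e^{-N}$, where finite memory and mixing act together?
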